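\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}

\title{Near-Gaussian maximum entropy in high dimensions: a dimension-free formula for four moments and the critical dimension for more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near-Gaussian densities are often described by a few moments of a large number $n$ of variables. We determine how the accuracy of the second-order formula for their maximum entropy depends on $n$. For standardized densities whose third and fourth cumulant tensors are small in Hilbert--Schmidt norm, the maximum entropy falls short of the Gaussian value by $\|\kappa_3\|^2/12+\dist(\kappa_4,\Q)^2/48$, where $\Q$ is the cone of sums of fourth tensor powers. The relative error is at most an absolute constant times the norm of the cumulants, in every dimension. When the Hermite moments up to an even order $M\ge4$ are prescribed, with norm at most a small number $t$, the worst error of the corresponding formula has the exact order
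\[
t^2\min\bigl\{1,\ t^{1/(M-3)}+(t\,n^{(M-4)/4})^{2/(M-2)}\bigr\}.
\]
The formula is therefore uniform in the dimension only for $M=4$. We also identify the maximizing density to first order where the formula is valid, and show that computing the entropy deficit to within any factor is NP-hard, even for four moments arbitrarily near the Gaussian ones.
\end{abstract}

\section{Introduction}

The departure of a density from normality is commonly measured by its negentropy, the amount by which its entropy falls short of that of the Gaussian with the same mean and covariance. Usually only a few moments are known. The maximum entropy compatible with them then gives the best available lower bound on the negentropy, and it is used in this way in studies of predictability \citep{MKC}.

For nearly Gaussian moments one hopes to find this bound by perturbation theory. \citet{CK} expand the moments and the entropy in the non-Gaussian coefficients of the exponent, and propose to fit the density by solving the truncated moment equations. They leave the multivariate theory and the accuracy of the fit for later work. Linearizing such equations for four moments gives the approximation $\|\kappa_3\|^2/12+\|\kappa_4\|^2/48$, familiar from projection pursuit and independent component analysis \citep{JS,Comon,Hyv}.

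Two difficulties stand between this calculation and a theorem. The first is that a very small mass placed very far away can alter the highest moments at almost no cost in entropy \citep{Junk,HLT}. The Gaussian lies on the boundary of the exponential family, and in a fixed dimension one expects a projection on a cone to appear, as it does for likelihood ratios at a boundary \citep{Chernoff}. The second difficulty, which is our subject, is the dimension. Applications involve many variables, and an approximation that is only known to hold as the perturbation vanishes at fixed $n$ says nothing about them. The rigorous results of which we are aware concern structured densities: normalized sums \citep{BCG}, functionals of Gaussian fields, for which moments bound the entropy deficit from above \citep{NPS}, and high-dimensional Laplace integrals with a given exponent \citep{KK}. The maximum-entropy problem requires a bound over all densities with the given moments.

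Here we find the exact dependence on the dimension. We prove that every standardized density on $\R^n$ with finite fourth moments and negentropy $D$ satisfies
\begin{equation}\label{eq:main}
\frac{\|\kappa_3\|^2}{12}+\frac{\dist(\kappa_4,\Q)^2}{48}\le D\bigl\{1+C\bigl(\|\kappa_4\|_{\op}+D^{1/2}+D\bigr)\bigr\},
\end{equation}
where $C$ is an absolute constant and $\Q$ is the cone of sums of tensors $v^{\otimes4}$. Whenever the left side is small, some density with the same cumulants has a negentropy that exceeds it by at most a term of higher order. For moments up to an even order $M\ge6$ the situation is different. The corresponding formula holds uniformly over perturbations of Hilbert--Schmidt norm at most $t\to0$ if and only if $n=o(t^{-4/(M-4)})$, and we find the order of its worst error for all $n$ and all small $t$.

Section 2 fixes the notation and outlines the method. Section 3 contains the estimates for the two components of a near-Gaussian density, and Section 4 derives the entropy formulae from them. Section 5 treats the density itself and the cost of the computation, and Section 6 discusses what remains open.

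\section{Method outline}

Fix an even integer $M\ge4$ and put $N=n^{(M-4)/4}$. The letters $c$ and $C$ denote small and large positive constants that depend only on $M$ and may change from line to line. Tensors carry the Hilbert--Schmidt norm $\|\cdot\|$, whose square is the sum of the squares of all entries. We write $x^k$ for $x^{\otimes k}$, and $\Sym$ for the orthogonal projection on symmetric tensors. For a symmetric tensor $T$ of order four,
\[
\|T\|_{\op}=\sup\{|\langle T,A\otimes A\rangle|:A=A^{\top},\ \|A\|=1\}\le\|T\|.
\]

Let $Z$ have the standard Gaussian law $\gamma$ on $\R^n$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. For a probability law $\mu=g\gamma$ put $D(\mu)=\int g\log g\,d\gamma$. The Hermite tensors are $H_k(x)=E(x+iZ)^k$, and the Hermite moments of $\mu$ are $m_k(\mu)=\int H_k\,d\mu$. A law is standardized if $m_1=0$ and $m_2=0$. In that case $D(\mu)$ is its negentropy, and $m_3,m_4$ are its cumulant tensors $\kappa_3,\kappa_4$.

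Given symmetric tensors $m=(m_3,\dots,m_M)$, set $m_1=0$, $m_2=0$, $\|m\|^2=\sum_k\|m_k\|^2$ and
\[
J(m)=\inf\{D(\mu):m_k(\mu)=m_k,\ 1\le k\le M\}.
\]
The supremum of the entropy under these constraints is $(n/2)\log(2\pi e)-J(m)$. It need not be attained.

Let $\Q$ be the set of finite sums of tensors $v^M$. It is a closed convex cone, because it is generated by the convex hull of $\{v^M:|v|=1\}$, which is compact and excludes $0$. Let $q$ be the point of $\Q$ nearest to $m_M$. It is characterized by
\begin{equation}\label{eq:moreau}
\langle m_M-q,q\rangle=0,\qquad \langle m_M-q,q'\rangle\le0\quad(q'\in\Q).
\end{equation}
The second-order approximation to $J$ and its associated polynomial are
\begin{equation}\label{eq:Phi}
\Phi(m)=\sum_{k=3}^{M-1}\frac{\|m_k\|^2}{2\,k!}+\frac{\|m_M-q\|^2}{2\,M!},\qquad
h=\sum_{k=3}^{M-1}\frac{\langle m_k,H_k\rangle}{k!}+\frac{\langle m_M-q,H_M\rangle}{M!}.
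\end{equation}

We use three standard facts. First, Hermite tensors of different orders are orthogonal, and $\|\langle f,H_k\rangle\|_2^2=k!\|f\|^2$ for symmetric $f$; thus $\|h\|_2^2=2\Phi$. Second, by hypercontractivity, the norms $\|\cdot\|_p$ with $1\le p<\infty$ are equivalent on polynomials of bounded degree, with constants independent of $n$ \citep[Ch.~5]{Janson}. Third,
\begin{equation}\label{eq:DV}
\int F\,d\mu\le D(\mu)+\log\int e^F d\gamma .
\end{equation}

We split a density into a bulk, on which the perturbation expansion is valid, and a rare component. The main task is to show that a rare component of small entropy contributes little to the moments apart from an element of $\Q$. The obvious approach is to replace $H_M(x)$ by $x^M$. This loses powers of $n$, since the difference contains the identity matrix, whose norm is $n^{1/2}$. We instead replace $H_M(x)$ by $u^M$, where $u$ is the drift of \citet{Follmer}; see also \citet{Lehec}. Integration by parts shows that every term of the difference contains the Hessian of a smoothed log density, and the entropy controls this Hessian with no dimensional factor.

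The use of this drift to compare a law with a mixture of Gaussian translates is due to \citet{Eldan} and \citet{ELS}. Expanding Wick powers about a drift is a basic step of \citet{BG} in constructive field theory.

\section{Bulk and Rare Components}

\subsection{Densities with prescribed moments}

We first show that any rare component can be completed by a bulk that matches the prescribed moments exactly.

\begin{lemma}\label{lem:upper}
Let $\xi$ be a probability law with finite $M$th moments, let $0\le w\le1/2$, and suppose that
\[
\Psi=\sum_{k=1}^M\frac{\|m_k-w\,m_k(\xi)\|^2}{2\,k!}\le c .
\]
Put $P=(1-w)^{-1}\sum_{k=1}^M\langle m_k-w\,m_k(\xi),H_k\rangle/k!$. There is a standardized law $\mu$ with Hermite moments $m$, within $C(\Psi+w)$ of $(1+P)\gamma$ in total variation, such that
\begin{equation}\label{eq:construct}
J(m)\le D(\mu)\le wD(\xi)+\frac{\Psi}{1-w}+C\Psi^{3/2}.
\end{equation}
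\end{lemma}

\begin{proof}
We have $\|P\|_2^2=2\Psi/(1-w)^2$. Let $r=P\,1\{|P|>1/4\}$. Since $|r|\le4P^2$, hypercontractivity gives $\|r\|_3\le C\Psi$. It also gives $|\int rF\,d\gamma|\le C\Psi\|F\|_1$ for all polynomials $F$ of degree at most $M$. By the Hahn--Banach theorem there is a function $r'$ with $\|r'\|_\infty\le C\Psi$ and $\int r'F\,d\gamma=\int rF\,d\gamma$ for all such $F$.

Set $\tilde P=P-r+r'$. Then $|\tilde P|\le1/2$ and $\|\tilde P-P\|_3\le C\Psi$, and $\mu=(1-w)(1+\tilde P)\gamma+w\xi$ is a probability law with the required moments and distance. The bound \eqref{eq:construct} follows from the convexity of $D$ and from $(1+y)\log(1+y)\le y+y^2/2+|y|^3$ for $|y|\le1/2$.
\end{proof}

Choose a finitely supported random vector $Y$, independent of $Z$, with $EY^M=q$. Let $\xi$ be the law of $Z+RY$ and let $w=R^{-M}$. Then $w\,m_k(\xi)=R^{k-M}EY^k$ and $wD(\xi)\le R^{2-M}E|Y|^2/2$. As $R\to\infty$ we have $\Psi\to\Phi$ and $P\to h$. Hence, in every dimension,
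\begin{equation}\label{eq:upper}
J(m)\le\Phi+C\Phi^{3/2}\qquad(\Phi\le c).
\end{equation}

\subsection{Moments of a density of finite entropy}

We now show that no rare component does much better than these Gaussian translates. Let $\gamma_s$ be the density of $\mathcal N(0,sI)$, and put
\[
G_{j,s}(x)=(-1)^j\frac{\nabla^j\gamma_s(x)}{\gamma_s(x)}=s^{-j/2}H_j(s^{-1/2}x).
\]

\begin{lemma}\label{lem:follmer}
Let $\nu=g\gamma$ be a probability law with $g\le e^K$, where $K\ge1$. There are a standard Brownian motion $B$ in $\R^n$ and a martingale $u_s=u_0+\int_0^sS_z\,dB_z$, $0\le s\le1/2$, with the following properties.

(i) For each $p<\infty$, the variables $U=\sup_s|u_s|$ and $V=(\int_0^{1/2}\|S_s\|^2ds)^{1/2}$ have $L^p$ norms at most $C_pK^{1/2}$, where $C_p$ depends only on $p$.

(ii) Put $v_s=s^{-1}\int_0^su_z\,dz$. For $0<s\le1/2$ and $k\ge2$, the tensor $m_k(\nu)-Eu_s^k$ is a linear combination, with coefficients depending only on $k$, of the tensors
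\begin{equation}\label{eq:terms}
\Sym E\{S_s\otimes G_{j,s}(B_s)\otimes u_s^{i}\otimes v_s^{r-i}\},\qquad j+r=k-2,\quad 0\le i\le r .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_s=g*\gamma_{1-s}$ and $\psi_s=\log g_s$. Let $(X_s)_{s\le1/2}$ have density $g_{1/2}(X_{1/2})$ with respect to Wiener measure, so that $X_s$ has density $g_s\gamma_s$. Put $u_s=\nabla\psi_s(X_s)$ and $S_s=\nabla^2\psi_s(X_s)$. By Girsanov's theorem $B_s=X_s-sv_s$ is a Brownian motion. It\^o's formula and the equation $2\partial_s\psi+\Delta\psi+|\nabla\psi|^2=0$ give $du_s=S_s\,dB_s$.

The law with density $g\{x+(1-s)^{1/2}y\}/g_s(x)$ with respect to $\gamma(dy)$ has mean $(1-s)^{1/2}\nabla\psi_s(x)$, covariance $I+(1-s)\nabla^2\psi_s(x)$, and relative entropy at most $K-\psi_s(x)$. Applying \eqref{eq:DV} to linear functions gives
\[
|\nabla\psi_s(x)|^2\le4\{K-\psi_s(x)\}.
\]
Since $-\psi_s$ grows at most quadratically, this bound and \eqref{eq:DV} with $F=|y|^2/4$ show that $\nabla\psi_s$ and $\nabla^2\psi_s$ have polynomial growth, uniformly for $s\le1/2$. As $g_s$ is bounded, $u$ is a true martingale and the integrations by parts below are justified.

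Because $Ee^{-\psi_s(X_s)}=1$, we obtain $E\exp(|u_s|^2/4)\le e^K$. Part (i) follows from the inequalities of Doob and of Burkholder, Davis and Gundy, whose constants do not depend on the dimension \citep{MR}.

For $0\le i<k$, moving one derivative from $\gamma_s$ to $g_s(\nabla\psi_s)^i$ gives
\[
\Sym E\{G_{k-i,s}(X_s)\otimes u_s^i\}=\Sym E\{G_{k-i-1,s}(X_s)\otimes(u_s^{i+1}+i\,S_s\otimes u_s^{i-1})\}.
\]
Also $EG_{k,s}(X_s)=\int\gamma_s\nabla^kg_s\,dx=\nabla^kg_0(0)=m_k(\nu)$. Summing over $i$,
\[
m_k(\nu)=Eu_s^k+\sum_{i=1}^{k-1}i\,\Sym E\{S_s\otimes u_s^{i-1}\otimes G_{k-1-i,s}(X_s)\}.
\]
Part (ii) follows on substituting $G_{l,s}(B_s+sv_s)=\sum_j\binom lj\Sym\{G_{j,s}(B_s)\otimes v_s^{l-j}\}$.
\end{proof}

In what follows, $\|\cdot\|_*$ means $\|\cdot\|_{\op}$ if $M=4$ and $\|\cdot\|$ if $M\ge6$.

\begin{theorem}\label{thm:key}
Let $\nu$ be a probability law on $\R^n$, not necessarily standardized, with finite $M$th moments and $D(\nu)<\infty$. Put $L=1+D(\nu)$, $\Lambda=NL$ and $b=\|m_M(\nu)\|_*$. Then
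\begin{equation}\label{eq:key}
\sum_{k=3}^{M-1}\|m_k(\nu)\|+\dist\{m_M(\nu),\Q\}\le C\bigl(L^{1/(M-2)}b^{1-1/(M-2)}+\Lambda^{2/M}b^{1-2/M}+\Lambda\bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: layers.} Write $\nu=g\gamma$. Partition $\R^n$ into the layer $\{g\le1\}$, with index $\ell=0$, and the layers $\{e^{\ell-1}<g\le e^\ell\}$ for $\ell\ge1$. Let $w_\ell$ be their masses under $\nu$, discard those of mass zero, and let $\nu_\ell$ be the conditional laws. Then $d\nu_\ell/d\gamma\le e^{K_\ell}$ with $K_\ell=1+\ell+\log(1/w_\ell)$. We have $\sum w_\ell\ell\le2+D(\nu)$. Comparison with the distribution $2^{-\ell-1}$ gives $\sum w_\ell\log(1/w_\ell)\le\sum w_\ell(\ell+1)\log2$. Therefore
\begin{equation}\label{eq:layers}
\sum_\ell w_\ell K_\ell\le CL .
\end{equation}

Draw $\ell$ with probability $w_\ell$. If $K_\ell\le n$, call the layer inner and run the process of Lemma \ref{lem:follmer} for $\nu_\ell$. Otherwise call it outer, draw $X$ from $\nu_\ell$, and set $u_s=X$ for all $s$. Denote these two events by $\mathcal I$ and $\mathcal O$, and expectation given $\ell$ by $E_\ell$. Revealing $\ell$, and $X$ in the outer case, at time zero makes $u$ a martingale. It has finite $M$th moments, since there are finitely many inner layers. In an outer layer \eqref{eq:DV} gives $E_\ell|X|^2\le C(K_\ell+n)\le CK_\ell$. Hence
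\begin{equation}\label{eq:second}
E|u_s|^2\le CL,\qquad w_{\mathcal O}:=\mathrm{pr}(\mathcal O)\le CL/n .
\end{equation}

Put $a(s)=\|Eu_s^M\|_*$, and let primes denote an independent copy of the whole construction. Then
\[
a(s)^2=E\langle u_s,u_s'\rangle^M\quad(M\ge6),\qquad
a(s)=\sup_{A\succeq0,\ \|A\|=1}E(u_s^\top Au_s)^2\quad(M=4).
\]
The restriction to $A\succeq0$ is allowed because $|y^\top Ay|\le y^\top|A|y$, where $|A|=(A^2)^{1/2}$ has the same norm as $A$. By Jensen's inequality $a$ is nondecreasing.

Fix $1/4\le s_1<s_2\le1/2$, and let $\bar q_k$ be the average of $Eu_s^k$ over $[s_1,s_2]$. Then
\begin{equation}\label{eq:qbar}
\bar q_M\in\Q,\qquad\|\bar q_M\|_*\ge a(s_1).
\end{equation}
Indeed, for $s,s'\ge s_1$, Jensen's inequality gives $E\langle u_s,u'_{s'}\rangle^M\ge E\langle u_{s_1},u'_{s_1}\rangle^M$, and also $E(u_s^\top Au_s)^2\ge E(u_{s_1}^\top Au_{s_1})^2$ for $A\succeq0$.

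Write $a=a(s_2)$. In the next two steps we prove that
\begin{equation}\label{eq:claim}
\|m_k(\nu)-\bar q_k\|\le\frac{C}{s_2-s_1}\bigl(\Lambda+\Lambda^{2/M}a^{1-2/M}\bigr)\qquad(3\le k\le M).
\end{equation}
Note that $\Lambda^{1-r/M}a^{r/M}\le\Lambda+\Lambda^{2/M}a^{1-2/M}$ whenever $0\le r\le M-2$.

\emph{Step 2: outer layers.} Their contribution to $m_k(\nu)-\bar q_k$ is $E\{H_k(X)-X^k;\mathcal O\}$. This is a fixed linear combination of tensors $\Sym\{I^{\otimes(k-r)/2}\otimes E(X^r;\mathcal O)\}$ with $r\le k-2$. We have
\[
\|E(X^r;\mathcal O)\|\le w_{\mathcal O}^{1-r/M}a^{r/M}.
\]
For $M\ge6$ this is H\"older's inequality applied to $E(\langle X,X'\rangle^r;\mathcal O\cap\mathcal O')$. For $M=4$ we have $r\le2$, and it is H\"older's inequality applied to a linear or quadratic form in $X$. Since $\|I^{\otimes(k-r)/2}\|\le n^{(M-r)/4}$ and $w_{\mathcal O}n^{M/4}\le C\Lambda$, each of these tensors has norm at most $C\Lambda^{1-r/M}a^{r/M}$.

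\emph{Step 3: inner layers.} By Lemma \ref{lem:follmer}, their contribution is $(s_2-s_1)^{-1}$ times a fixed linear combination of tensors
\[
T=\int_{s_1}^{s_2}\Sym E\{S_s\otimes G_{j,s}(B_s)\otimes Y_s;\mathcal I\}\,ds,\qquad Y_s=u_s^i\otimes v_s^{r-i},\quad j+r\le M-2 .
\]
A dot will denote contraction of indices. There are three cases.

Suppose first that $r\le M/2-1$. For a symmetric tensor $f$ of unit norm, $E_\ell\|f\cdot G_{j,s}(B_s)\|^2=j!s^{-j}\le C$. Since $\|Y_s\|\le U^r$, the Cauchy--Schwarz inequality gives
\[
|\langle f,T\rangle|\le C\sum_{\rm inner}w_\ell\{E_\ell(V^2U^{2r})\}^{1/2}\le C\sum_{\rm inner}w_\ell K_\ell^{(r+1)/2}\le C\Lambda .
\]
The last step uses \eqref{eq:layers} and $K_\ell^{(r+1)/2}\le K_\ell^{M/4}\le NK_\ell$.

Suppose next that $r\ge M/2$ and $M=4$, so that $r=2$ and $j=0$. For $y,z\in\{u_s,v_s\}$ and symmetric $A$, Jensen's inequality gives
\[
E(y^\top Az)^2\le E\{(y^\top|A|y)(z^\top|A|z)\}\le a\|A\|^2 .
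\]
Summing over the matrix slices of a unit symmetric tensor $f$ yields $E\|f\cdot Y_s\|^2\le a$. Thus $\|T\|\le\{aE(V^2;\mathcal I)\}^{1/2}\le C\Lambda^{1/2}a^{1/2}$.

Suppose finally that $r\ge M/2$ and $M\ge6$. Put
\[
\Theta=\sup_{s,s'\le s_2}|\langle u_s,u'_{s'}\rangle|,\qquad
\Gamma=\sup_{1/4\le s,s'\le1/2}|\langle G_{j,s}(B_s),G_{j,s'}(B'_{s'})\rangle| .
\]
Drop the symmetrization in $T$ and write the squared norm as an expectation over two copies. Since $\int\|S_s\|ds\le V$ and $|\langle Y_s,Y'_{s'}\rangle|\le\Theta^r$, we obtain
\begin{equation}\label{eq:replica}
\|T\|^2\le E(VV'\Gamma\,\Theta^r;\mathcal I\cap\mathcal I').
\end{equation}
Doob's inequality, applied to each copy in turn, gives $E\Theta^M\le Ca^2$. The process $s^jG_{j,s}(B_s)$ is also a martingale, and $E\langle H_j(Z),H_j(Z')\rangle^2\le Cn^j$. By the same use of Doob's inequality and by hypercontractivity, each fixed $L^p$ norm of $\Gamma$, given two inner layers, is at most $C_pn^{j/2}$.

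Take $p=M/(M-r)$. Then $p\ge2$ and $(j+2)p\le M$. By Lemma \ref{lem:follmer}(i), \eqref{eq:layers} and $K_\ell\le n$,
\[
E\{(VV'\Gamma)^p;\mathcal I\cap\mathcal I'\}\le Cn^{jp/2}\Bigl(\sum_{\rm inner}w_\ell K_\ell^{p/2}\Bigr)^2\le Cn^{(j+2)p/2-2}L^2\le C\Lambda^2 .
\]
H\"older's inequality in \eqref{eq:replica} now gives $\|T\|\le C\Lambda^{1-r/M}a^{r/M}$. This completes the proof of \eqref{eq:claim}.

\emph{Step 4: eliminating $a$.} Let $1/4\le s<1/2$ and $d=1/2-s$. Apply \eqref{eq:qbar} and \eqref{eq:claim} on $[s,s+d/2]$. By Young's inequality,
\[
a(s)\le b+2^{-M/2-1}a(s+d/2)+Cd^{-M/2}\Lambda .
\]
Multiplying by $d^{M/2}$ shows that the finite number $a_0=\sup_{1/4\le s<1/2}(1/2-s)^{M/2}a(s)$ satisfies $a_0\le b+a_0/2+C\Lambda$. Hence $a(3/8)\le C(b+\Lambda)$.

Now take $[s_1,s_2]=[1/4,3/8]$. The right side of \eqref{eq:claim} is then bounded by that of \eqref{eq:key}. Since $\bar q_M\in\Q$, it remains to bound $\bar q_k$ for $3\le k<M$. With $\theta=(M-k)/(M-2)$,
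\[
\|Eu_s^k\|\le(E|u_s|^2)^\theta a^{1-\theta}.
\]
For $M\ge6$ this follows by interpolating the moments of $|\langle u_s,u_s'\rangle|$ between the orders $2$ and $M$. For $M=4$ it follows from the Cauchy--Schwarz inequality and $E|f\cdot u_s^2|^2\le a\|f\|^2$. Since $1/(M-2)\le\theta\le1$, the bounds \eqref{eq:second}, $a\le C(b+\Lambda)$ and $L\le\Lambda$ give \eqref{eq:key}.
\end{proof}

\subsection{Combining the two components}

The constant in Theorem \ref{thm:key} is not sharp. We apply the theorem only to the rare component, so that this constant enters only the error term.

\begin{lemma}\label{lem:lower}
Let $\mu$ be standardized with Hermite moments $m$, and suppose that $\tau=D(\mu)^{1/2}$ satisfies $0<\tau N\le c$. For $0<\sigma\le\tau$,
\begin{equation}\label{eq:lower}
2\sigma\Phi^{1/2}\le\tau^2+\sigma^2+C\tau^3+C\sigma(\|m_M\|_*+\tau)\bigl\{\sigma^{1/(M-3)}+(\sigma N)^{2/(M-2)}\bigr\}.
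\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Phi>0$. Write $\mu=g\gamma$ and let $\mathcal R=\{g>\tau^{-16}\}$, so that $\gamma(\mathcal R)\le\tau^{16}$. Put $\phi(y)=y\log y-y+1\ge0$. Then $\tau^2=D_0+D_1$, where $D_0$ and $D_1$ are the integrals of $\phi(g)$ with respect to $\gamma$ over $\mathcal R^c$ and $\mathcal R$.

Let $P$ be a polynomial of degree at most $M$ with $\int P\,d\gamma=0$ and $\|P\|_2\le2\tau$. On $\mathcal R^c$,
\[
Pg\le\phi(g)+P+P^2/2+|P|^3+\tau^{-16}|P|^{19}.
\]
For $|P|\le1$ this follows from $Pg\le\phi(g)+e^P-1$. For $|P|>1$ the last term alone bounds $Pg$, and the other terms have a nonnegative sum. Since $|\int_{\mathcal R^c}P\,d\gamma|=|\int_{\mathcal R}P\,d\gamma|\le2\tau^9$, hypercontractivity gives
\begin{equation}\label{eq:bulk}
\int_{\mathcal R^c}P\,d\mu\le D_0+\|P\|_2^2/2+C\tau^3 .
\end{equation}
Taking $P=\tau(M!)^{-1/2}\langle f,H_M\rangle$ with $f$ symmetric of unit norm shows that $\|\int_{\mathcal R^c}H_M\,d\mu\|\le C\tau$. Therefore
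\[
\beta:=\Bigl\|\int_{\mathcal R}H_M\,d\mu\Bigr\|_*\le\|m_M\|_*+C\tau .
\]

Now choose $P=\sigma\Phi^{-1/2}h$. Then $\|P\|_2^2=2\sigma^2$ and, by \eqref{eq:moreau}, $\int P\,d\mu=2\sigma\Phi^{1/2}$. If $w=\mu(\mathcal R)$ vanishes, \eqref{eq:bulk} proves the lemma. Otherwise let $\nu=\mu(\cdot\mid\mathcal R)$.

On $\mathcal R$ we have $\log g\ge16\log(1/\tau)\ge2$. Hence $\int_{\mathcal R}g\log g\,d\gamma\le2D_1$ and $w\le8w\log(1/\tau)\le D_1$. Considering separately $w\ge\tau^8$ and $w<\tau^8$ gives $w\log(1/w)\le D_1+\tau^4$. Thus
\[
\lambda:=w\{1+D(\nu)\}=w+\int_{\mathcal R}g\log g\,d\gamma+w\log(1/w)\le4D_1+\tau^4 .
\]

By \eqref{eq:moreau}, the coefficient of $H_M$ in $P$ has a nonpositive inner product with every element of $\Q$. So $\int P\,d\nu$ is at most $C\sigma$ times the left side of \eqref{eq:key}. The right side of \eqref{eq:key} is homogeneous of degree one in $(L,b)$, and multiplication by $w$ gives
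\begin{align*}
\int_{\mathcal R}P\,d\mu&\le C\sigma\bigl\{\lambda^{1/(M-2)}\beta^{1-1/(M-2)}+(N\lambda)^{2/M}\beta^{1-2/M}+N\lambda\bigr\}\\
&\le\lambda/4+C\sigma\beta\bigl\{\sigma^{1/(M-3)}+(\sigma N)^{2/(M-2)}\bigr\}.
\end{align*}
The second line uses Young's inequality and $\sigma N\le c$. Adding \eqref{eq:bulk} gives \eqref{eq:lower}.
\end{proof}

\section{Second-Order Approximations}

\subsection{Third and fourth moments}

For $M=4$ we have $N=1$ and $\Phi=\|\kappa_3\|^2/12+\dist(\kappa_4,\Q)^2/48$.

\begin{theorem}\label{thm:four}
Let $M=4$. There are absolute constants $c$ and $C$ such that, in every dimension, \eqref{eq:main} holds for every standardized law with finite fourth moments. Moreover, for all symmetric tensors $\kappa_3,\kappa_4$ with $\Phi\le c$,
\begin{equation}\label{eq:four}
|J-\Phi|\le C\bigl(\|\kappa_4\|_{\op}+\Phi^{1/2}\bigr)\Phi .
\end{equation}
\end{theorem}

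\begin{proof}
The cases $D=0$ and $D=\infty$ of \eqref{eq:main} are trivial. Put $\tau=D^{1/2}$. If $0<\tau\le c$, Lemma \ref{lem:lower} reads
\[
2\sigma\Phi^{1/2}\le\tau^2+\alpha\sigma^2+C\tau^3,\qquad\alpha=1+C(\|\kappa_4\|_{\op}+\tau).
\]
The choice $\sigma=\tau\alpha^{-1/2}$ gives $\Phi\le\alpha\tau^2(1+C\tau)^2$, which implies \eqref{eq:main}. If $\tau>c$, then $1+D\le CD$, and Theorem \ref{thm:key} applied to the law itself gives $\Phi\le CD(\|\kappa_4\|_{\op}+D)$.

The upper bound on $J$ in \eqref{eq:four} is \eqref{eq:upper}. If $J<\Phi$, apply \eqref{eq:main} to laws with the given cumulants whose negentropies tend to $J$.
\end{proof}

By \eqref{eq:moreau}, $\Phi$ equals the classical expression $\|\kappa_3\|^2/12+\|\kappa_4\|^2/48$ exactly when no linear projection has positive excess kurtosis. If $\kappa_4=\sum k_ie_i^4$ in an orthonormal basis, as for independent components, then $\dist(\kappa_4,\Q)^2=\sum\min(k_i,0)^2$ and $\|\kappa_4\|_{\op}=\max|k_i|$. In that case \eqref{eq:four} allows any number of slightly leptokurtic components, even though $\|\kappa_4\|$ may be large.

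\subsection{Moments of higher order}

\begin{theorem}\label{thm:sharp}
Let $M\ge4$ be even, and put
\[
\rho=\min\bigl\{1,\ t^{1/(M-3)}+(t\,n^{(M-4)/4})^{2/(M-2)}\bigr\}.
\]
There are constants $c$ and $C$, depending only on $M$, such that for all $n\ge1$ and $0<t\le c$,
\begin{equation}\label{eq:sharp}
c\,t^2\rho\le\sup_{\|m\|\le t}|J(m)-\Phi(m)|\le C\,t^2\rho .
\end{equation}
In particular, as $t\to0$ the supremum is $o(t^2)$ if and only if $t\,n^{(M-4)/4}\to0$.
\end{theorem}

\begin{proof}
We first prove the upper bound. We have $\Phi\le t^2$, and \eqref{eq:upper} gives $J-\Phi\le Ct^3\le Ct^2\rho$. If $tN$ exceeds the constant in Lemma \ref{lem:lower}, then $\rho\ge c$ and $\Phi-J\le t^2\le Ct^2\rho$. Otherwise take any admissible $\mu$ with $\tau^2=D(\mu)<\Phi$. Then $0<\tau\le t$, and Lemma \ref{lem:lower} with $\sigma=\tau$ gives $\Phi^{1/2}-\tau\le Ct\rho$. Hence $\Phi-D(\mu)\le Ct^2\rho$.

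For the lower bound we use Lemma \ref{lem:upper} twice. It suffices to construct $m$ with $\|m\|\le2t$, since halving $t$ changes $t^2\rho$ by a bounded factor. Let $e$ be a unit vector. Moments that are not specified below are zero.

\emph{A distant translate.} Take $m_{M-1}=\epsilon te^{M-1}$ and $m_M=te^M$, where $0<\epsilon<1$. Then $\Phi=\epsilon^2t^2/\{2(M-1)!\}$. Let
\[
\xi=\mathcal N(Re,I),\qquad w=tR^{-M},\qquad R^{M-3}=(M-1)!/(\epsilon t).
\]
Since $w\,m_k(\xi)=tR^{k-M}e^k$ and $D(\xi)=R^2/2$,
\[
\Psi\le\Phi-\frac{\epsilon t^2}{(M-1)!\,R}+\frac{Ct^2}{R^2},\qquad wD(\xi)=\frac{\epsilon t^2}{2(M-1)!\,R}.
\]
When $t$ is small in terms of $\epsilon$ we have $\Psi\le\Phi$, and \eqref{eq:construct} gives
\[
\Phi-J\ge\frac{\epsilon t^2}{2(M-1)!\,R}-\frac{Ct^2}{R^2}-C\epsilon^3t^3 .
\]
The first term is at least $c\epsilon^2t^3$, so it dominates the third if $\epsilon$ is a small constant. It then dominates the second for small $t$. Thus $\Phi-J\ge ct^{2+1/(M-3)}$ in every dimension.

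This proves the lower bound if $M=4$ or $n\le t^{-2/(M-3)}$, because in those cases $(tN)^{2/(M-2)}\le t^{1/(M-3)}$.

\emph{A contracted translate.} Suppose that $M\ge6$ and $n>t^{-2/(M-3)}$. Then $n\ge2$, and $\rho_1=\min\{1,(tN)^{2/(M-2)}\}$ satisfies
\begin{equation}\label{eq:rho1}
\rho_1\ge\rho/2,\qquad\rho_1\ge n^{-1/2},\qquad\rho_1^{M/2-1}\le tN .
\end{equation}
Let $\Pi=I-ee^\top$ and $F=n^{-1/2}\Sym(e^{M-2}\otimes\Pi)$, so that $\|F\|^2=(1-1/n)/\binom M2$. Take $m_M=t(e^M-F)$. We have $\langle F,v^M\rangle\ge0$ for all $v$, with equality at $v=e$. By \eqref{eq:moreau}, $q=te^M$ and $\Phi=t^2\|F\|^2/(2\,M!)$.

Let $\xi$ be the equal mixture of the two laws $\mathcal N(\pm Re,I-\Pi/2)$, and set
\[
\delta=\epsilon\rho_1,\qquad R^2=n^{1/2}/\delta,\qquad w=tR^{-M},
\]
where $0<\epsilon<1$. The generating function $\sum_k\langle m_k(\xi),z^k\rangle/k!$ equals $\cosh(R\,e^\top z)\exp(-|\Pi z|^2/4)$. It follows that
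\[
\bigl\|w\,m_M(\xi)-te^M+\tfrac14M(M-1)\,t\delta F\bigr\|\le Ct\delta^2,\qquad\|w\,m_k(\xi)\|\le CtR^{-2}\le Ct\delta\quad(k<M).
\]
Hence $\Psi\le\Phi-ct^2\delta+Ct^2\delta^2$. Also $D(\xi)\le R^2+n$, so \eqref{eq:rho1} and $M\ge6$ give
\[
wD(\xi)\le tN^{-1}\bigl(\delta^{M/2-1}n^{-1/2}+\delta^{M/2}\bigr)\le2\epsilon^2t^2\rho_1 .
\]
Since $w\le t$, \eqref{eq:construct} yields $\Phi-J\ge(c\epsilon-C\epsilon^2)t^2\rho_1-Ct^3$. Choose $\epsilon$ to be a small constant. The last term is negligible for small $t$ because $\rho_1\ge t^{1/3}/2$, and the proof is complete.
\end{proof}

For $M\ge6$ there are thus three regimes. The error has its one-dimensional order until $n$ reaches $t^{-2/(M-3)}$. It then grows as a power of $n$, and it is as large as the leading term once $n$ reaches $t^{-4/(M-4)}$.

No other second-order formula avoids this. Suppose that $\tilde\Phi$ is positively homogeneous of degree two and that $|J-\tilde\Phi|\le\epsilon\|m\|^2$ for $\|m\|\le t$. Letting $m\to0$ along rays in \eqref{eq:sharp} gives $|\Phi-\tilde\Phi|\le\epsilon\|m\|^2$, and therefore $2\epsilon\ge c\rho$.

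The failure can be complete even for isotropic moments. Take $M=6$ and $\xi=\mathcal N(0,I/2)$, for which $\|m_k(\xi)\|$ is of order $n^{k/4}$ when $k$ is even. Prescribe $m_6=w\,m_6(\xi)$ with $\|m_6\|=t$, and no other perturbation. The form $\langle m_6,z^6\rangle$ is a negative multiple of $|z|^6$, so $\Phi$ takes the classical value $t^2/1440$. Lemma \ref{lem:upper}, however, gives $J\le C(tn^{-1/2}+t^2/n)$. Thus $J/\Phi\to0$ when $tn^{1/2}\to\infty$.

\section{Density Estimation}

The same estimates identify the maximum-entropy density. Since the maximum need not be attained, we state the result for all near-maximizers.

\begin{theorem}\label{thm:density}
Suppose that $\Phi(m)\le c$. Let $\mu=g\gamma$ be standardized, with Hermite moments $m$ and $D(\mu)\le J(m)+\eta$. Then
\[
\|g-1-h\|_1^2\le C\bigl(|J-\Phi|+\Phi^{3/2}+\eta\bigr).
\]
For $M=4$ the right side is at most $C\{(\|\kappa_4\|_{\op}+\Phi^{1/2})\Phi+\eta\}$. For any even $M\ge4$ and $\|m\|\le t\le c$ it is at most $C(t^2\rho+\eta)$.
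\end{theorem}

\begin{proof}
Let $g_R\gamma$ be the laws used to prove \eqref{eq:upper}. The law $\bar\mu=(g+g_R)\gamma/2$ is admissible, so $D(\bar\mu)\ge J$. The parallelogram identity for relative entropy \citep{Csiszar} and Pinsker's inequality give
\[
\tfrac14\|g-g_R\|_1^2\le D(\mu)+D(g_R\gamma)-2D(\bar\mu)\le\eta+\Phi-J+C\Phi^{3/2}+o(1)
\]
as $R\to\infty$. By Lemma \ref{lem:upper}, $\|g_R-1-h\|_1\le C\Phi+o(1)$. This proves the first bound, and the others follow from Theorems \ref{thm:four} and \ref{thm:sharp}.
\end{proof}

\subsection{Procedure and cost}

Given observed moments, one standardizes them, forms the Hermite moments, and subtracts from the highest of these its projection $q$ on $\Q$. The Gram--Charlier expression $(1+h)\gamma$ then approximates the density, and $\Phi$ approximates its negentropy. Since $\|h\|_1^2$ is of order $\Phi$, Theorem \ref{thm:density} shows that for $M=4$ and small cumulants this captures the departure from normality with small relative error in every dimension.

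The projection is the only expensive step, and no method with a relative error guarantee can avoid a comparable difficulty. A matrix is completely positive if it is a finite sum of matrices $yy^\top$ with $y$ entrywise nonnegative. \citet{DG} proved that deciding this property for a rational symmetric matrix is NP-hard under polynomial-time Turing reductions.

\begin{theorem}\label{thm:hard}
Let $M=4$ and fix $t>0$. Given $n$ and a rational symmetric tensor $\kappa_4$ with $\|\kappa_4\|\le t$, it is NP-hard, in the same sense, to decide whether $J(0,\kappa_4)=0$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $J$ on these inputs to within any multiplicative factor.
\end{theorem}

\begin{proof}
Given a rational symmetric matrix $A$, let $T$ be the symmetric tensor with $T_{iijj}=A_{ij}$ for all $i,j$, whose entries vanish when some index occurs an odd number of times. If $T=\sum v^4$, then $A=\sum yy^\top$ with $y_i=v_i^2$. Conversely, given such a decomposition of $A$, averaging $v^4$ over all choices $v_i=\pm y_i^{1/2}$ and summing over $y$ gives $T$. So $T\in\Q$ if and only if $A$ is completely positive.

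Let $\kappa_4$ be a positive rational multiple of $T$ with norm at most $\min(t,c)$. By \eqref{eq:main} and \eqref{eq:upper}, $J(0,\kappa_4)=0$ if and only if $\kappa_4\in\Q$.
\end{proof}

A lower bound is nevertheless cheap to compute. Every element of $\Q$ is positive semidefinite as an $n^2\times n^2$ matrix. Hence \eqref{eq:main} remains true when $\dist(\kappa_4,\Q)^2$ is replaced by the sum of the squared negative eigenvalues of $\kappa_4$, regarded as such a matrix.

\section{Discussion and Further Work}

We have determined the range of dimensions in which the near-Gaussian maximum entropy has a second-order approximation. With four moments there is no restriction, provided that the fourth cumulant is measured by its distance from the cone $\Q$. With six or more moments there is a critical dimension, beyond which a rare component of reduced variance supplies the prescribed moments more cheaply than a perturbation of the bulk. Adding moments to a high-dimensional model can therefore destroy the validity of its perturbative treatment.

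Several questions remain. We have not computed the constants in the error terms. Inequality \eqref{eq:main} holds for all values of the negentropy, but we have shown it to be asymptotically exact only for small values, so systems whose negentropy grows with their volume need a separate analysis. We have no formula for $J$ beyond the critical dimension. Finally, Theorem \ref{thm:hard} concerns relative error, and leaves open whether $J$ can be computed in polynomial time to within a small multiple of $\|m\|^2$.

\end{document}
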